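# A Sharp Cost Threshold for Indirect Methods in Simplified Endo-Atmospheric Guidance over a Flat Earth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far better initializations can take indirect methods on the simplified guidance problem of Bonalli, Hérissé and Trélat, posed over a flat Earth. The problem is to maximize the final speed of an unpowered vehicle with unconstrained lift, in an exponential atmosphere and without gravity. We normalize the cost as $\Lambda\ln(v_0/v_f)$, where $\Lambda$ is the maximal lift-to-drag ratio. We first show that the infimum of the cost is attained by an extremal whenever it is at most $\pi$. We then show that $\pi$ cannot be increased, even if only a rough approximation is required. For all $\varepsilon>0$ and $K$, there is an open set of high-altitude missions that can be flown at a cost below $\pi+\varepsilon$, although every extremal costs more than $K$. No initialization and no continuation path can make shooting succeed on these missions. The gap persists under sufficiently weak gravity and Earth curvature, for extremals that stay in a prescribed compact region.

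## 1. Introduction

A basic task of midcourse guidance is to steer a vehicle through the atmosphere to a prescribed position and direction of flight while losing as little speed as possible. A numerical method for this task must converge, and the trajectory to which it converges must be a good one.

*Analytical guidance laws*, such as that of [3], solve an approximation of the problem in closed form. *Indirect methods* instead compute an extremal of the Pontryagin Maximum Principle (PMP) by shooting. They are very accurate but need an initial guess [4]. Bonalli, Hérissé and Trélat [1] join the two approaches. They remove gravity, thrust and Earth curvature, initialize this simplified problem with a guidance law valid for nearly straight flight, and restore the other terms by *continuation*. They regard the restriction to nearly straight flight as harmless, because a further continuation can move the final point. The approach is developed in [2]. One may hope that a better guess, or a better continuation path, would make it work for all missions.

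This hope depends first on the *existence of optimal trajectories*. At constant air density the simplified problem is that of length-penalized elastic curves, and minimizers exist by the direct method (see, e.g., [7]). Chen and Shima [5] show that free-time minimum-effort interception has no global solution, and they repair this by adding the flight time to the cost. In the problem of [1], the zero-lift drag already supplies such a penalty. An abstract problem with a unique extremal and no optimal control is given in [6, Example 3.2]. The closest mathematical results concern the obstacle problem for elastic graphs, where existence holds up to a sharp height of a conical obstacle [8], [9], [10].

Non-existence alone would not disqualify shooting, since some extremal might still be nearly optimal. What is needed is a *lower bound on the cost of all extremals*. We know of no earlier bound that separates the extremals from the infimum in atmospheric flight.

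In this paper, we prove such a bound for the flat-Earth simplified problem and find the exact cost level at which the separation first occurs. Let $\Lambda$ be the maximal lift-to-drag ratio. If a mission can be flown keeping the fraction $e^{-\pi/\Lambda}$ of the initial speed, then some extremal is optimal (Theorem 1). This fraction is about 34% for the vehicle of [1]. For any smaller fraction, there are open sets of high-altitude missions on which that fraction can be kept, while every extremal arrives with as small a speed as we please (Theorem 2 and Corollary 1). The good trajectories are nearly level turns, flown close to the lift of best lift-to-drag ratio.

Section 2 sets up the model and its extremals. Section 3 proves existence up to the threshold and constructs the missions just above it. Section 4 proves the lower bound and then treats weak gravity and Earth curvature. Section 5 discusses the scope of the results.

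## 2. Model, Optimal Control Problem and Extremals

### 2.1 Physical Model

Let $s$ be the arclength, $z$ the altitude, $\gamma$ the path angle and $\chi$ the azimuth. The simplified problem of [1, Section 3.1] is to minimize
$$
\ln\frac{v_0}{v_f}=\int_0^{s_f}\big(d+\eta c_m(u_1^2+u_2^2)\big)\,ds,
\qquad \frac{d\gamma}{ds}=c_mu_1,\quad \cos\gamma\,\frac{d\chi}{ds}=c_mu_2 .
$$
Here $d$ and $c_m$ are positive multiples of $e^{-z/h_r}$, and $\eta>0$ is constant. The position and the direction of flight are prescribed at both ends, the length $s_f$ is free, and there are no control or state constraints.

In [1], the latitude and longitude equations keep the spherical factors $1/r$ and $1/(r\cos L)$. We freeze these factors, so that the horizontal position is a point of $\mathbb R^2$. They are restored in Section 4.5.

### 2.2 Normalized Problem and Maximum Principle

Let $x\in\mathbb R^2$ be the horizontal position in units of $h_r$. Write the direction of flight as $T=(\tau,w)\in\mathbb S^2$, with $\tau=\cos\gamma\,(\cos\chi,\sin\chi)$ and $w=-\sin\gamma$. Set
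$$
\rho=h_r\sqrt{c_md/\eta},\qquad d\sigma=\rho\,\frac{ds}{h_r},\qquad \Lambda=\frac12\sqrt{\frac{c_m}{\eta d}} .
$$
Thus $\rho$ is a normalized density and $\sigma$ measures the mass of air traversed. Using the density as a variable is classical in the theory of skip trajectories, as is the speed factor $e^{-\text{angle}/\Lambda}$ for a turn [11].

With primes denoting $d/d\sigma$, the problem becomes
$$
\min\ E=\frac12\int_0^S\big(1+|T'|^2\big)\,d\sigma,\qquad \rho'=w,\qquad x'=\frac{\tau}{\rho},\qquad \rho>0, \tag{P}
$$
where $T\in H^1([0,S];\mathbb S^2)$ and $S$ is free. The final speed is $v_f=v_0e^{-E/\Lambda}$, and $|T'|=1$ corresponds to the best lift-to-drag ratio. For the data of [1], $\Lambda\approx2.91$, and $|T'|=1$ means $(u_1^2+u_2^2)^{1/2}\approx0.39$.

A *mission* is a pair of distinct states $(x_0,\rho_0,T_0)$ and $(x_f,\rho_f,T_f)$. Denote by $a\in\mathbb R^2$, $-q$ and $p_T$ the adjoint variables of $x$, $\rho$ and $T$. The Hamiltonian of the PMP [13] is
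$$
H=\frac{a\cdot\tau}{\rho}-qw+p_T\cdot T'+\frac{p^0}{2}\big(1+|T'|^2\big).
$$
It vanishes along extremals because $S$ is free, and $a$ is constant.

As in [1, Proposition 1], there are no abnormal extremals. Indeed, $p^0=0$ forces $p_T\equiv0$. The adjoint equation for $p_T$ then makes $(a/\rho,-q)$ parallel to $T$, while $H=0$ makes it orthogonal to $T$, so all multipliers vanish.

We therefore take $p^0=-1$, which gives $p_T=T'$. Put
$$
A=|a|,\qquad b=a\cdot\tau,\qquad G=\tfrac12\big(1-3|T'|^2\big).
$$
The equation $H=0$ and the adjoint equations read
$$
|T'|^2=1+2qw-\frac{2b}{\rho}, \tag{1}
$$
$$
\tau''=G\tau-\frac a\rho,\qquad w''=Gw+q,\qquad q'=-\frac b{\rho^2}. \tag{2}
$$
The coefficient $G$ is obtained from $T\cdot T''=-|T'|^2$ and (1). Extremals are smooth. Since the end-point map is $C^1$ on $L^2$ controls, every minimizer is an extremal by the Lagrange multiplier rule.

### 2.3 What Shooting and Continuation Can Return

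For a given mission, let $V$ be the infimum of $E$ over all trajectories. Let $V_{\rm ext}$ be the infimum of $E$ over all extremals, with $V_{\rm ext}=+\infty$ if there is none.

Every zero of the shooting function is an extremal. Hence $V_{\rm ext}$ bounds from below the cost returned by single or multiple shooting on (P), in any chart, from any initial guess and along any continuation path. We compare $V_{\rm ext}$ with $V$.

## 3. The Half-Turn Threshold

### 3.1 Existence up to the Threshold

In (P), infinite altitude is the level $\rho=0$, and it can be approached at finite cost. Doing so makes the horizontal displacement diverge, unless excursions in different directions cancel. Such a cancellation needs at least a half-turn.

**Theorem 1.** *If $V<\pi+(\rho_0+\rho_f)/2$, and in particular if $V\le\pi$, then (P) has a minimizer and $V_{\rm ext}=V$.*

*Proof.* Take a minimizing sequence $(T_n,S_n)$. The $S_n$ are bounded, and we extend each $T_n$ as a constant to a common interval. Along a subsequence, $S_n\to S$, and $T_n\to T$ uniformly and weakly in $H^1$. Then $\rho_n\to\rho$ uniformly. On $[0,S]$ we have $\rho\ge0$ and $E(T)\le V$, and $(\rho,T)$ has the prescribed end values.

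If $\rho>0$ on $[0,S]$, we can pass to the limit in
$$
\int_0^{S_n}\frac{\tau_n}{\rho_n}\,d\sigma=x_f-x_0, \tag{3}
$$
and $T$ is a minimizer.

Suppose instead that $Z=\{\sigma\in[0,S]:\rho(\sigma)=0\}$ is not empty. Since $|\rho'|\le1$, we have $Z\subset[\rho_0,S-\rho_f]$. Points of $Z$ are thus interior minima of $\rho$, and $w=0$ on $Z$. Since $|T'|\le(1+|T'|^2)/2$, the spherical curve $T|_{[\min Z,\max Z]}$ has length at most $V-(\rho_0+\rho_f)/2<\pi$. As in Horn's proof of Fenchel's theorem [12], it lies in the open hemisphere centered at its midpoint.

Let $\xi$ be the horizontal part of that midpoint. Then $\xi\cdot\tau>0$ on $Z$. For large $n$, $\xi\cdot\tau_n$ is therefore bounded below by a positive constant on a fixed neighborhood $U$ of $Z$. Since $\rho\le\operatorname{dist}(\cdot,Z)$, we have $\int_U1/\rho=\infty$, and Fatou's lemma gives $\int_U\xi\cdot\tau_n/\rho_n\to+\infty$. The integral outside $U$ stays bounded. This contradicts (3). $\square$

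### 3.2 Missions Just above the Threshold

Let $\varphi$ be the angle between $\tau_0$ and $\tau_f$, and set
$$
\kappa_0=\frac{w_0^2}{2\rho_0},\qquad \kappa_f=\frac{w_f^2}{2\rho_f}.
$$
For $0<\delta<1/2$ and $0<\theta<1/4$, let $\mathcal M(\delta,\theta)$ be the non-empty open set of missions such that
$$
-w_0,\ w_f\in(\theta,2\theta),\qquad \kappa_0,\ \kappa_f\in(1+\delta,1/\delta),\qquad \delta<\varphi<\pi-\delta,\qquad |x_f-x_0|<\theta^{-1/2}.
$$
The vehicle starts in a shallow climb and ends in a shallow dive. Both ends are in thin air, since $\delta\theta^2/2<\rho_0,\rho_f<2\theta^2$. The condition $\kappa_0>1$ says that too little air remains overhead to level off with $|T'|\le1$.

**Theorem 2.** *There is an absolute constant $\nu>0$ with the following property. Let $0<\delta<1/2$, and let $\theta$ be small enough, depending on $\delta$. Then, for every mission in $\mathcal M(\delta,\theta)$:*

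*(a) some trajectory of (P) satisfies*
$$
E\le2\pi-\varphi+C_\delta\theta,\qquad |T'|\le\max(\kappa_0,\kappa_f)+2\delta,\qquad \theta^2/C_\delta\le\rho\le C_\delta\theta^2,
$$
*where $C_\delta$ depends only on $\delta$;*

*(b) every extremal of (P) satisfies $E\ge\theta^{-\nu}$.*

*In particular, (P) has no minimizer for these missions.*

*Proof of (a).* Constants in this proof depend only on $\delta$.

On a first arc, keep the azimuth fixed and take $w'=\kappa_0+\delta$ until $w=0$. This arc has length at most $2\theta$ and ends at the density $\rho_1=\rho_0\delta/(\kappa_0+\delta)$. Its cost is $O(\theta)$ and its horizontal displacement is $O(1/\theta)$. Along it,
$$
|T'|=\frac{\kappa_0+\delta}{\sqrt{1-w^2}}\le\kappa_0+2\delta.
$$
Build a last arc in the same way, backward from the final state. It starts level at some density $\rho_2$. Both $\rho_1$ and $\rho_2$ are comparable to $\theta^2$.

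We join the two arcs by turning the long way round, through the angle $\Phi=2\pi-\varphi>\pi+\delta$. This turn must produce a prescribed displacement $X=O(1/\theta)$. After a rotation or a reflection, the azimuth $\chi$ runs over $[0,\Phi]$. Write $\mathbf e(\chi)=(\cos\chi,\sin\chi)$. For a smooth function $m(\chi)>0$, the formulas
$$
\rho=\frac{\theta^2}{m(\chi)},\qquad d\sigma=\sqrt{1+\rho_\chi^2}\;d\chi,\qquad T=\frac{(\mathbf e(\chi),\rho_\chi)}{\sqrt{1+\rho_\chi^2}}
$$
define a trajectory of (P). Its displacement is exactly $\theta^{-2}\int_0^\Phi m\,\mathbf e\,d\chi$.

Start from a function $m$ equal to $\theta^2/\rho_1$ near $0$ and to $\theta^2/\rho_2$ near $\Phi$, with $1/m$ and $\|m\|_{C^2}$ bounded. Consider three non-negative symmetric bumps of half-width $\delta/8$, centered at $\delta/4$, $\pi/2+\delta/2$ and $\pi+3\delta/4$. The three corresponding directions positively span the plane. Adding these bumps to $m$ with bounded non-negative coefficients, we can therefore achieve $\int_0^\Phi m\,\mathbf e\,d\chi=\theta^2X$.

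The three arcs now fit together continuously. On the middle one, $\rho_\chi$ and $\rho_{\chi\chi}$ are $O(\theta^2)$. Hence $|T'|=1+O(\theta^2)$ there, and its cost is $\Phi+O(\theta^2)$. $\square$

Part (b) is proved in Section 4. Together, the two parts show that the constant $\pi$ of Theorem 1 is sharp.

**Corollary 1.** *For all $\varepsilon>0$ and $K>0$, there is a non-empty open set of missions on which $V_{\rm ext}>K$, although some trajectory has $E<\pi+\varepsilon$ and $|T'|<1+\varepsilon$.*

*Proof.* Take $\delta=\min(\varepsilon,1)/4$ and $\theta$ small. Keep the missions of $\mathcal M(\delta,\theta)$ with $\varphi>\pi-2\delta$ and $\kappa_0,\kappa_f<1+2\delta$. $\square$

## 4. Lower Bound on the Cost of All Extremals

The proof of Theorem 2(b) rests on the identity
$$
a\cdot(x_f-x_0)=\int_0^S\frac{b^+}{\rho}\,d\sigma-\int_0^S\frac{b^-}{\rho}\,d\sigma, \tag{4}
$$
where $b^\pm=\max(\pm b,0)$. We show that leveling off forces an extremal to fly very far against the direction $a$. We then show that, at bounded cost, it cannot fly that far along $a$. The estimates must be uniform as $A\to0$, because extremals may climb arbitrarily high.

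### 4.1 A Priori Estimates

Fix a mission in $\mathcal M(\delta,\theta)$ and an extremal with $E\le K$, where $K\ge1$.

In Sections 4.1–4.4, $C$ denotes a number of the form $C_\delta K^n$, where $C_\delta\ge1$ depends only on $\delta$ and $n$ is an absolute constant. The letter $c$ denotes the reciprocal of such a number. Both may change from line to line. We assume $\theta\le c$, for finitely many such $c$, and we shall reach a contradiction.

The cost bound gives
$$
S\le2K,\qquad \int_0^S|T'|^2\le2K,\qquad \int_0^S|G|\le3K,\qquad |T(\sigma)-T(t)|\le\sqrt{2K|\sigma-t|}. \tag{5}
$$
Since $\varphi>\delta$, it follows that $S\ge c$. It also follows that $|\rho(\sigma)-\rho_0|\le2\theta\sigma+\sqrt{2K}\sigma^{3/2}$, and similarly at the other end. We can thus fix $\mu=c\,\theta^{4/3}$ such that
$$
c\,\theta^2\le\rho\le C\theta^2\quad\text{on }[0,4\mu]\cup[S-4\mu,S]. \tag{6}
$$

The reversal $\sigma\mapsto S-\sigma$, $(T,a,q)\mapsto(-T,-a,-q)$ preserves (1), (2), $b$, $E$ and $\mathcal M(\delta,\theta)$. The two ends therefore play symmetric roles.

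**Lemma 1.** *If $0<\ell\le\min(S,1)$, there is $t\in[\ell/2,\ell]$ with $|q(t)|\le C\ell^{-3/2}$.*

*Proof.* Take a smooth $\zeta\ge0$ supported in $[\ell/2,\ell]$, with $\int\zeta=1$, $\|\zeta\|_\infty\le C/\ell$ and $\|\zeta'\|_{L^2}\le C\ell^{-3/2}$. By (2),
$$
\int\zeta q=-\int\zeta'w'-\int\zeta Gw.
$$
By (5), the modulus of the right-hand side is at most $C\ell^{-3/2}$. The mean value theorem concludes. $\square$

### 4.2 Displacement against the Horizontal Adjoint Vector

The next lemma is where the condition $\kappa_0,\kappa_f>1+\delta$ enters.

**Lemma 2.** *There is $\sigma_0\le C\theta$ such that*
$$
q(\sigma_0)<-\frac{\delta}{8\theta}\qquad\text{or}\qquad b(\sigma_0)<-\frac\delta4\,\rho(\sigma_0). \tag{7}
$$
*Moreover, $b$ takes a negative value within distance $C\theta^{2/3}$ of each end of $[0,S]$. In particular, $A>0$.*

*Proof.* Let $\sigma_2$ be the first time at which $w=w_0\sqrt\delta/2$. It exists because $w_f>0$. Before that time $\rho'\le-\theta\sqrt\delta/2$, so the positivity of $\rho$ gives $\sigma_2\le C\theta$. Let $\sigma_1<\sigma_2$ be the last earlier time at which $w=w_0$. On $[\sigma_1,\sigma_2]$ we have $-2\theta<w<0$, and
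$$
\int_{\sigma_1}^{\sigma_2}w'\,|w|=\Big(1-\frac\delta4\Big)\kappa_0\rho_0>\Big(1+\frac\delta2\Big)\rho_0>\Big(1+\frac\delta2\Big)\int_{\sigma_1}^{\sigma_2}|w| .
$$
Hence $w'>1+\delta/2$ at some $\sigma_0\in[\sigma_1,\sigma_2]$. At that point, (1) gives $qw-b/\rho>\delta/2$. One of the terms $qw$ and $-b/\rho$ exceeds $\delta/4$, which proves (7).

Next take $\ell=C\theta^{2/3}$, with $C$ so large that Lemma 1 yields $t\in[\ell/2,\ell]$ with $|q(t)|\le\delta/(16\theta)$. For $\theta\le c$ we have $2\sigma_0\le\ell\le\min(S,1)$. Suppose $b\ge0$ on $[0,\ell]$. Then the first alternative of (7) holds, and $q$ is non-increasing on $[0,\ell]$ by (2). Thus $q(t)<-\delta/(8\theta)$, a contradiction. The other end follows by reversal. $\square$

**Proposition 1.** *We have $A\le C\theta^{2/3}$ and*
$$
\int_0^S\frac{b^-}{\rho}\,d\sigma\ge c\,A^{2/3}\theta^{-1/3}.
$$

*Proof.* Since $\delta<\varphi<\pi-\delta$, one of $|b(0)|$ and $|b(S)|$ is at least $cA$. By reversal, assume it is $|b(0)|$. By (5), there is $\ell=c\le\min(S,1)$ such that $|b|\ge cA$ on $[0,\ell]$. Lemma 2 determines the sign:
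$$
-A\le b\le-cA\quad\text{on }[0,\ell]. \tag{8}
$$
In particular, $q$ is increasing on $[0,\ell]$.

Lemma 1 gives a point of $[\mu/2,\mu]$ and a point of $[2\mu,4\mu]$ at which $|q|\le C\theta^{-2}$. By (2), (6) and (8), $q$ increases between them by at least $cA\mu\theta^{-4}$. Hence $A\le C\theta^{2/3}$.

Set $R=\int_0^\ell d\sigma/\rho$. By (8), it remains to prove
$$
R\ge c\,(A\theta)^{-1/3}. \tag{9}
$$
Lemma 1 gives $t_1\in[\ell/8,\ell/4]$ and $t_2\in[\ell/2,\ell]$ with $|q(t_1)|,|q(t_2)|\le C$. Then $q\le C$ on $[0,t_2]$. At the points of $[0,t_2]$ where $w>0$, (1) therefore gives $w'\le C(1+\sqrt{A/\rho})$. Multiply by $w=\rho'$ and integrate from the preceding zero of $w$, which exists since $w_0<0$. This yields
$$
(w^+)^2\le C\big(\rho+\sqrt{A\rho}\big)\quad\text{on }[0,t_2]. \tag{10}
$$

Let $\rho_*=\min_{[0,t_1]}\rho\le2\theta^2$ and $W=(\rho_*+\sqrt{A\rho_*})^{1/2}$. By (10), after a point where this minimum is attained, $\rho$ stays below $2\rho_*$ for a time $c\rho_*/W$. This time is at most $\sqrt{\rho_*}\le\ell/4$, so we remain in $[0,t_2]$. Hence $R\ge c/W$. There are two cases.

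If $A\ge\delta\rho_*/4$, then $W\le C(A\rho_*)^{1/4}$ and $\rho_*\le C\min(A,\theta^2)\le CA^{1/3}\theta^{4/3}$. This gives (9).

If $A<\delta\rho_*/4$, then $R\ge c\rho_*^{-1/2}$. Since $\sigma_0\le t_1$ and $|b|\le A$, the second alternative of (7) is impossible. The first one gives
$$
\frac c\theta\le q(t_1)-q(\sigma_0)\le A\int_0^{t_1}\frac{d\sigma}{\rho^2}\le\frac{AR}{\rho_*}\le CAR^3,
$$
which is again (9). $\square$

### 4.3 Displacement along the Horizontal Adjoint Vector

We first describe the set where $b>0$. From (2),
$$
b''=Gb-\frac{A^2}{\rho}. \tag{11}
$$
The first part of the following proof is the classical argument for Lyapunov's inequality.

**Lemma 3.** *The set $\{b>0\}$ has at most $1+6K^2$ components. Moreover, $|b'|\le CA\mu^{-1/2}$ on $[\mu,S-\mu]$.*

*Proof.* By (11), $b''<0$ at every zero of $b$, so no interior zero is a local minimum. Two components of $\{b>0\}$ are therefore separated by an open interval $J$ on which $b<0$ and at whose ends $b=0$. Multiplying (11) by $b$ gives
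$$
\int_Jb'^2=-\int_JGb^2+A^2\int_J\frac b\rho\le3K\sup_Jb^2\le3K|J|\int_Jb'^2 .
$$
Thus $|J|\ge1/(3K)$, and the first claim follows from $S\le2K$.

By (11) and (5), $b'(\sigma)\le b'(t)+3KA$ whenever $t\le\sigma$. By (5) and the mean value theorem, each of $[0,\mu]$ and $[S-\mu,S]$ contains a point where $|b'|\le A\sqrt{2K/\mu}$. Comparing with the first point bounds $b'$ from above on $[\mu,S-\mu]$. Comparing with the second bounds it from below. $\square$

The main estimate limits the range gained on an arc where $b\ge0$, however high that arc goes.

**Lemma 4.** *Let $Q$ be a compact interval of length $\ell$, and let $Q^*$ be the concentric interval of length $5\ell$. Assume that $Q^*\subset[0,S]$, that $b\ge0$ on $Q^*$, and that $5\ell\int_{Q^*}|G|\le1/3$. Then, for an absolute constant $C_*$,*
$$
\int_Q\frac b\rho\,d\sigma\le C_*\Big(\max_Qb\Big)^{2/3}\ell^{-1/3}.
$$

*Proof.* We use only $\rho>0$, $\rho'=w$ and the last two equations of (2). Rescale the variable by $\ell$ and replace $(w,G,q,b)$ by $(\ell w,\ell^2G,\ell^3q,\ell^4b)$. This preserves the equations, the hypotheses and the conclusion. We may thus take $Q=[0,1]$ and $Q^*=[-2,3]$. Set
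$$
B=\max_Qb,\qquad N=q(0)-q(1)=\int_Q\frac b{\rho^2}.
$$
We may assume $N>0$.

*Step 1: a differential inequality.* Let $Y_0(\cdot,t)$ and $Y_1(\cdot,t)$ solve $y''=Gy$, with $(y,y')$ equal at $t$ to $(1,0)$ and $(0,1)$ respectively. They satisfy
$$
y(\sigma)=y(t)+y'(t)(\sigma-t)+\int_t^\sigma(\sigma-r)G(r)y(r)\,dr.
$$
By the hypothesis on $G$, each of $Y_0(\sigma,t)$ and $Y_1(\sigma,t)/(\sigma-t)$ differs from $1$ by at most a third of its supremum norm on $Q^*$. Both therefore lie in $[1/2,3/2]$.

Fix $t\in Q$. Variation of constants gives
$$
w(\sigma)=w(t)Y_0(\sigma,t)+w'(t)Y_1(\sigma,t)+\int_t^\sigma Y_1(\sigma,r)q(r)\,dr .
$$
Integrating from $t$ to $t\pm2$, we obtain
$$
\rho(t\pm2)=\rho(t)\pm\alpha_\pm w(t)+\beta_\pm w'(t)\pm\int_0^2k_\pm(r)\,q(t\pm r)\,dr,
$$
where $\alpha_\pm,\beta_\pm\in[1,3]$ and $\frac14(2-r)^2\le k_\pm(r)\le\frac34(2-r)^2$. In particular, $\Gamma_\pm=\int_0^2k_\pm$ lies in $[2/3,2]$, and $\int_1^2k_\pm\ge1/12$.

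The function $q$ is non-increasing on $Q^*$. For $r\in[1,2]$, we thus have $q(t+r)\le q(1)$ and $q(t-r)\ge q(0)$. With $\rho,w,w',q$ evaluated at $t$ unless otherwise indicated, it follows that
$$
0<\rho(t+2)\le\rho+\alpha_+w+\beta_+w'+\Gamma_+q-\tfrac1{12}\big(q-q(1)\big),
$$
$$
0<\rho(t-2)\le\rho-\alpha_-w+\beta_-w'-\Gamma_-q-\tfrac1{12}\big(q(0)-q\big).
$$
Divide by $\Gamma_+$ and $\Gamma_-$ respectively, and add. This gives $0<3\rho+4|w|+\beta w'-N/24$ for some $\beta\in[1,9]$. Setting $N_1=N/216$, we conclude that
$$
w'\ge N_1-4\rho-4|w|\quad\text{on }Q. \tag{12}
$$

*Step 2: quadratic growth.* Split $Q$ into eight closed intervals of length $1/8$. In any one of them, let $t_*$ be a point where $\rho$ is least. We claim that on this interval
$$
\rho(t)\ge\tfrac18N_1(t-t_*)^2. \tag{13}
$$
Inequality (12) is invariant under reversal, so we may take $t>t_*$. Then $w(t_*)\ge0$. Let $M=\max_{[t_*,t]}\rho$.

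If $M\le N_1/8$, then $w'\ge N_1/2-4|w|$ on $[t_*,t]$. By comparison,
$$
w(t_*+r)\ge\tfrac18N_1(1-e^{-4r})\ge\tfrac14N_1r\qquad(0\le r\le t-t_*),
$$
and (13) follows by integration.

If $M>N_1/8$, then $w'\ge-4M-4|w|$, so $w\ge-M(e^{1/2}-1)\ge-M$ on $[t_*,t]$. Hence $\rho(t)\ge7M/8$, which also gives (13).

*Step 3: conclusion.* For $h>0$, split $Q$ according to whether $\rho\le h$ or $\rho>h$. By (13),
$$
\int_Q\frac b\rho\le h\int_Q\frac b{\rho^2}+8B\int_{\mathbb R}\min\Big(\frac1h,\frac8{N_1r^2}\Big)dr\le hN+\frac{C_1B}{\sqrt{hN}},
$$
where $C_1$ is absolute. Choose $hN=B^{2/3}$. $\square$

We now sum this estimate over dyadic scales.

**Proposition 2.** *We have*
$$
\int_0^S\frac{b^+}{\rho}\,d\sigma\le CA^{2/3}\theta^{-2/9}.
$$

*Proof.* Let $\Delta(\sigma)$ be the distance from $\sigma$ to $\{b\le0\}\cup\{0,S\}$. Lemma 2 and (5) give
$$
b\le CA\big(\Delta^{1/2}+\theta^{1/3}\big)\quad\text{on }[0,S]. \tag{14}
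$$
Lemma 3 gives
$$
b(\sigma)\le CA\mu^{-1/2}\Delta(\sigma)\quad\text{if }\sigma\in[2\mu,S-2\mu]\text{ and }\Delta(\sigma)\le\mu. \tag{15}
$$
By (6), (14) and the bound on $A$ in Proposition 1, the two end intervals of length $4\mu$ contribute at most
$$
CA\theta^{1/3}\mu\,\theta^{-2}\le CA\theta^{-1/3}\le CA^{2/3}\theta^{-1/9}.
$$

Fix a component $I$ of $\{b>0\}$. For $D=2^j$ with $j\in\mathbb Z$, let
$$
I_D=\{\sigma\in I\cap[4\mu,S-4\mu]:\ D\le\Delta(\sigma)\le2D\}.
$$
This set is empty unless $D\le K$, and it is contained in two intervals of length $D$. Cover it by at most $C$ intervals $Q$ of length $D/(100K^2)$, each of which meets it. For each such $Q$, we have $Q^*\subset I$ and $\Delta\le3D$ on $Q$. By (5), Lemma 4 applies.

If $D<\mu/3$, then (15) holds on every $Q$, and
$$
\int_{I_D}\frac b\rho\le CA^{2/3}(D/\mu)^{1/3}.
$$
If $D\ge\mu/3$, then (14) gives
$$
\int_{I_D}\frac b\rho\le CA^{2/3}\big(1+\theta^{2/9}D^{-1/3}\big).
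$$
The sum over all dyadic $D\le K$ is at most
$$
CA^{2/3}\big(1+\ln(K/\mu)+\theta^{2/9}\mu^{-1/3}\big)\le CA^{2/3}\theta^{-2/9}.
$$
By Lemma 3, there are at most $C$ components $I$. $\square$

### 4.4 End of the Proof of Theorem 2

Insert Propositions 1 and 2 into (4). Since $2/9<1/3$, we obtain for $\theta\le c$
$$
a\cdot(x_f-x_0)\le-cA^{2/3}\theta^{-1/3}.
$$
Using $0<A\le C\theta^{2/3}$, we deduce
$$
|x_f-x_0|\ge c\,(A\theta)^{-1/3}\ge c\,\theta^{-5/9}.
$$
For $\theta\le c$, this contradicts $|x_f-x_0|<\theta^{-1/2}$.

Consequently, an extremal with $E\le K$ can exist only if $\theta>1/(C_\delta K^n)$, for some $C_\delta$ and some absolute $n\ge1$. Take $\nu=1/(2n)$ and $K=\theta^{-\nu}$. The condition becomes $\theta^{1/2}>1/C_\delta$, which fails for small $\theta$. This proves (b). A minimizer would be an extremal, so (a) and (b) together exclude its existence for small $\theta$. $\square$

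### 4.5 Weak Gravity and Earth Curvature

We return to the continuation family of [1, Section 4.1], with no thrust, constant mass and constant gravity $g$, on a planet of radius $r_T$. For $\lambda_1=0$ it is the simplified problem with its spherical factors. For $\lambda_1=1$ it is the complete unpowered dynamics.

Fix a reference latitude and longitude $(L_*,l_*)$ away from the poles, and set
$$
z=r-r_T,\qquad x=\frac{r_T}{h_r}\big(L-L_*,\,(l-l_*)\cos L_*\big),\qquad \mathcal E=\Lambda\ln\frac{v_0}{v}.
$$
Represent the lift by an angular velocity $\Omega\perp T$. In the variable $\sigma$, the family takes the form
$$
(x,\rho,T,\mathcal E)'=\Big(\frac\tau\rho,\ w,\ \Omega\times T,\ \frac{1+|\Omega|^2}2\Big)+F(x,\rho,T,\mathcal E), \tag{16}
$$
and the cost is $\mathcal E(S)$. The field $F$ does not depend on the control. Its $T$-component is a combination of $\cos\gamma\,\partial_\gamma$ and $\cos\gamma\sin\chi\,\partial_\chi$, which are smooth on all of $\mathbb S^2$. As $h_r/r_T$ and $gh_r/v_0^2$ tend to zero, $F$ tends to zero in $C^1$ on compact sets, uniformly in $\lambda_1\in[0,1]$.

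**Corollary 2.** *Take $\varepsilon$, $K$ and a mission as in Corollary 1. Let $\mathcal K$ be any compact set of states $(x,\rho,T)$ whose interior contains the trajectory constructed there. Assume that $h_r/r_T$ and $gh_r/v_0^2$ are small enough, depending on these data, on $\Lambda$ and on $L_*$. Then, for every $\lambda_1\in[0,1]$, some trajectory of (16) accomplishes the mission within $\mathcal K$ at a cost below $\pi+\varepsilon$, while every extremal that accomplishes it within $\mathcal K$ costs more than $K$.*

*Proof.* Since (P) has no abnormal extremal, its end-point map with free $S$ is a submersion at the trajectory of Corollary 1. That trajectory is nearly level, so the controls $(u_1,u_2)$ can be used near it. Restrict the end-point map to five directions on which its differential is invertible. The inverse function theorem, which is stable under $C^1$-small perturbations, gives the first claim.

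Suppose that the second claim fails. Then there are fields $F_n\to0$ and corresponding extremals in $\mathcal K$ with $\mathcal E_n(S_n)\le K$. The quantity $v^2/2+\lambda_1gz$ is non-increasing, and $z/h_r$ is bounded on $\mathcal K$. Hence $-1\le\mathcal E_n\le K+1$ throughout, for large $n$. The last equation of (16) then gives $\mathcal E_n'\ge(1+|\Omega_n|^2)/4$, which bounds $S_n$ and $\|\Omega_n\|_{L^2}$. Since $T_0\ne T_f$, the $S_n$ are also bounded away from zero.

Let $p=(a,-q,p_T,p_{\mathcal E})$ be the adjoint vector, normalized by $|p(0)|=1$. The maximization condition and $H=0$ give
$$
p_{\mathcal E}\le0,\qquad T\times p_T=-p_{\mathcal E}\,\Omega,\qquad \frac{a\cdot\tau}\rho-qw+\frac{\Omega\cdot(T\times p_T)+p_{\mathcal E}}2+\langle p,F_n\rangle=0. \tag{17}
$$
The adjoint equation is linear in $p$, with coefficients bounded by a constant times $1+|\Omega_n|$. The states and the adjoint vectors are therefore bounded in $H^1$, apart from $\mathcal E_n$, which enters only through $F_n$. After rescaling to a common interval and extracting a subsequence, $(x_n,\rho_n,T_n,p_n)$ converges uniformly and $\Omega_n$ converges weakly in $L^2$.

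The equations for $(x,\rho,T,p)$ and the relations (17) are affine in $\Omega$, so they pass to the limit. In the limit, $p\ne0$, and $p_{\mathcal E}$ is a constant that plays the role of $p^0$. We obtain an extremal of (P) for the same mission. By weak lower semicontinuity it has $E\le K$, contrary to $V_{\rm ext}>K$. $\square$

## 5. Conclusions and Perspectives

For the flat-Earth simplified problem, the cost of a half-turn is the exact limit up to which extremals are guaranteed to be useful. If $V\le\pi$, some extremal is optimal, although we do not claim that a particular continuation finds it. Arbitrarily close above $\pi$, there are open sets of missions on which $V_{\rm ext}/V$ is as large as we please. On them, no improvement of the initialization or of the continuation of [1] can produce a good solution of (P).

What must change on these missions is the problem. An altitude ceiling placed above the trajectory of Theorem 2(a) restores existence, by the first part of the proof of Theorem 1. However high that ceiling is, the optimal trajectory must touch it, since otherwise it would be an extremal of (P). State constraints, which [1] leaves for later work, are thus active here even though cheap trajectories of bounded altitude exist.

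Our examples are asymptotic. Both end points lie in very thin air, the exponent $\nu$ is not optimized, and nothing here contradicts the numerical results of [1] between 3 and 12 km. Corollary 2 concerns only weak perturbations and extremals confined to a fixed compact region. It remains open to find the true growth rate of $V_{\rm ext}$, to decide whether one end point in thin air is enough, and to measure the gap for terrestrial values of $g$ and $r_T$.
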